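# A Two-Fifths Law for the Short-Step Gauss-Newton Algorithm in Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Kruk's short-step algorithm for semidefinite programs of order $n$. It takes one full, unweighted Gauss-Newton step each time the barrier parameter is multiplied by a fixed $\tau<1$. We modify neither the algorithm nor the data. Assume strict feasibility, independent constraints and a start close to the central path, and let $M\ge1$ bound the radii of the Dikin ellipsoids along the path. We prove convergence with $1-\tau$ of order $n^{-1/2}M^{-2/5}$, without uniqueness or strict complementarity. Under Kruk's hypotheses, and for $\chi=\mu_0/\sigma_{\min}^2$ above an absolute constant, the factor $\chi\,\sigma_{\max}/\sigma_{\min}$ in his iteration bound becomes $\chi^{1/5}$.

The exponents $2/5$ and $1/5$ are optimal for keeping the iterates within local distance $\sqrt n(1-\tau)$ of the path. A dependence on $M$ also arises for mere convergence: for every small $1-\tau$ there is a program with $M=O((1-\tau)^{-4})$ on which the algorithm converges to a non-optimal point.

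# 1 Semidefinite Programming

The perturbed optimality conditions of a semidefinite program have more equations than unknowns. Most interior-point methods symmetrize them. For the resulting Monteiro-Zhang directions, short steps give an $O(\sqrt n\log(1/\epsilon))$ iteration bound [5]. Kruk, Muramatsu, Rendl, Vanderbei and Wolkowicz [2] proposed instead to solve the linearized equations by least squares. De Klerk, Peng, Roos and Terlaky [4] proved polynomial complexity for a projected variant that uses a local norm. For the original direction, the only iteration bound known to us is Theorem 3.2.13 of Kruk's thesis [1], published with Wolkowicz in [3].

That bound depends on the smallest singular value of the Jacobian. Section 3.4 of [1] asks for a quantity that is easier to estimate. Our objective is to provide one and to measure its effect on the algorithm.

## 1.1 Standard Dual Pair and Central Path

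We consider
$$\min\{\langle C,X\rangle\mid \mathcal A(X)=b,\ X\succeq0\},\qquad \max\{\langle b,y\rangle\mid \mathcal A^*(y)+Z=C,\ Z\succeq0\},$$
with $\mathcal A:\mathbb S^n\to\mathbb R^m$. For $v=(X,y,Z)$ put
$$\rho(v):=(\mathcal A(X)-b,\ \mathcal A^*(y)+Z-C),\qquad F_\mu(v):=(\rho(v),\ ZX-\mu I).$$

Matrices carry the Frobenius norm, operators carry the induced norm, and $\|\cdot\|_2$ is the spectral norm. We write $[V,W]=VW-WV$ and $L_VW=(VW+WV)/2$. The symbols $O(\cdot)$, $\lesssim$ and $\asymp$ hide absolute constants, and "small" means below a suitable absolute constant.

**Assumptions 1.1** *Both programs are strictly feasible and $\mathcal A$ is surjective.*

These hold throughout. They ensure that $F_\mu$ has a unique zero $v_\mu$ with $X_\mu,Z_\mu\succ0$, and that $v_\mu$ is bounded on $(0,\mu_0]$. The Jacobian $\mathfrak DF(v)$ has full column rank when $X,Z\succ0$ [1, Lemma 2.2.2].

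Let $\sigma_{\min}$ and $\sigma_{\max}$ be the infimum and supremum of the singular values of $\mathfrak DF(v_\mu)$ over $(0,\mu_0]$, and let $\chi:=\mu_0/\sigma_{\min}^2$. Testing on rank-one matrices gives $\sigma_{\max}\ge\max\{1,\|X_\mu\|_2,\|Z_\mu\|_2\}$. We call the pair *regular* if its optimal solution is unique and strictly complementary. In that case $\sigma_{\min}>0$ [1, Lemma 2.2.4].

We measure distance to the path by
$$\operatorname{dist}(v,\mu):=\|X_\mu^{-1/2}(X-X_\mu)X_\mu^{-1/2}\|+\|Z_\mu^{-1/2}(Z-Z_\mu)Z_\mu^{-1/2}\|.$$
Let $\operatorname{rad}(\mu)$ be the largest semi-axis of the two Dikin ellipsoids [6]
$$\{V\mid \mathcal A(V)=0,\ \|X_\mu^{-1/2}VX_\mu^{-1/2}\|\le1\},\qquad \{y\mid \|Z_\mu^{-1/2}\mathcal A^*(y)Z_\mu^{-1/2}\|\le1\}.$$
Throughout, $M$ is any number with
$$M\ge1,\qquad M\ge\operatorname{rad}(\mu)\quad(0<\mu\le\mu_0).\tag{1.1}$$

## 1.2 Short-Step Algorithm

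**Algorithm 1.2** (Algorithm 3.2.1 of [1])

> Given $v=v_0$, $\mu=\mu_0$, $0<\tau<1$, $\epsilon>0$
>
> **while** $\max\{\tau\mu,\|F_{\tau\mu}(v)\|\}>\epsilon$ **do**
>
> $\quad v\leftarrow v-[\mathfrak DF(v)]^\dagger F_{\tau\mu}(v)$  {Full least-squares step}
>
> $\quad \mu\leftarrow\tau\mu$  {Next target}
>
> **end while**

Arithmetic is exact. We write $v_k$ and $\mu_k=\tau^k\mu_0$ for the sequence obtained when the stopping test is ignored, and set
$$\theta:=1-\tau,\qquad\delta:=\sqrt n\,\theta.$$

Theorem 3.2.13 of [1] treats regular pairs and requires
$$\|v_0-v_{\mu_0}\|\le\frac{\sigma_{\min}^2}{16\sigma_{\max}},\qquad \delta\le\frac{\sigma_{\min}}{32\,\chi\,\sigma_{\max}}.\tag{1.2}$$
The number of iterations is $\sqrt n/\delta$ times a logarithm. Our main result, Theorem 3.4, allows $\delta\asymp M^{-2/5}$ from any start with $\operatorname{dist}(v_0,\mu_0)\le\delta^3$. For regular pairs one may take $M^2=\max\{1,\chi\}$. The new step is therefore longer whenever $\chi\sigma_{\max}/\sigma_{\min}$ exceeds an absolute constant. Section 4 gives the lower bounds.

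The idea is that the iterates have inertia. The skew-symmetric part of the least-squares residual is essentially a commutator of the current step with a polynomial in the previous one. The direction therefore accepts some infeasibility in order to avoid turning. Differencing the normal equations gives a perturbed implicit Euler scheme for an oscillator, whose numerical damping controls the infeasibility. The local scaling we use is standard [5, 6], as is the energy identity for implicit Euler [7].

# 2 Gauss-Newton Directions

This section describes a single step. The estimates are combined in Section 3.

## 2.1 Local Coordinates

Fix $\mu>0$ and a nonsingular $P$. Let $\mathcal A_P(D):=\mathcal A(PDP^T)$, let $\Pi$ be the orthogonal projector of $\mathbb S^n$ onto the nullspace of $\mathcal A_P$, and define
$$T(f,V):=\mu\mathcal A_P^\dagger f-\Pi(P^TVP),\qquad (f,V)\in\mathbb R^m\times\mathbb S^n.$$
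To a displacement $d=(d_X,d_y,d_Z)$ we associate
$$D:=P^{-1}d_XP^{-T},\quad H:=P^Td_ZP/\mu,\quad U:=D+H,\quad w:=(\mathcal A(d_X),\ \mathcal A^*(d_y)+d_Z)/\mu.$$

**Lemma 2.1** *We have $D=\Pi U+Tw$, and $d\mapsto(U,w)$ is a linear bijection.*

**Proof:** Write $w=(f,V)$. Then $(I-\Pi)D=\mu\mathcal A_P^\dagger f$ and $\Pi H=\Pi(P^TVP)$, which gives the identity. If $U$ and $w$ vanish, so do $D$, $H$ and $\mathcal A^*(d_y)$. The map is thus injective, and the two spaces have equal dimension. ∎

**Lemma 2.2** *Let $D\in\mathbb S^n$ and $\theta\ge0$ be small. Let $\Pi',T'$ correspond to $P(I+D)^{1/2}$ and $(1-\theta)\mu$. Then*
$$\Pi'=\Pi-(I-\Pi)L_D\Pi-\Pi L_D(I-\Pi)+O(\|D\|^2),\qquad T'=(I+O(\|D\|+\theta))\,T.$$

**Proof:** Let $\mathcal CV:=(I+D)^{-1/2}V(I+D)^{-1/2}$, so that $\mathcal C=I-L_D+O(\|D\|^2)$. The range of $\Pi'$ is the image under $\mathcal C$ of the range of $\Pi$. It is therefore the graph, over that range, of $-(I-\Pi)L_D\Pi+O(\|D\|^2)$. This gives the first formula.

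The operator $\mathcal C$ is self-adjoint, so $\Pi'\mathcal C^{-1}(I-\Pi)=0$. Also $\mathcal A_{P'}^\dagger=(I-\Pi')\mathcal C\mathcal A_P^\dagger$ for $P'=P(I+D)^{1/2}$. Hence
$$T'=\big[(1-\theta)(I-\Pi')\mathcal C(I-\Pi)+\Pi'\mathcal C^{-1}\Pi\big]T,$$
which gives the second. ∎

## 2.2 Central Path and Smallest Singular Value

The next lemma relates $M$ to $\sigma_{\min}$. It also shows that $M$ can be estimated before the algorithm starts.

**Lemma 2.3** *Let $0<\mu\le\mu_0$ and $PP^T=X_\mu$. Then $\|T\|=\operatorname{rad}(\mu)\le\sqrt\chi$, and*
$$\operatorname{rad}(\mu)\le\max\{\|X_\mu\|_2,\|\mathcal A^\dagger\|\|Z_\mu\|_2\}\le 2n\max\{\|X_{\mu_0}\|_2,\|\mathcal A^\dagger\|\|Z_{\mu_0}\|_2\}.$$

**Proof:** The two parts of $T$ have orthogonal ranges. Their norms are the largest semi-axes of the dual and of the primal ellipsoid, so $\|T\|=\operatorname{rad}(\mu)$.

A displacement with $U=0$ has $Z_\mu d_X+d_ZX_\mu=0$. Hence
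$$\mu^2\|w\|^2\ge\sigma_{\min}^2\|d\|^2\ge2\sigma_{\min}^2|\langle d_X,d_Z\rangle|=2\mu\sigma_{\min}^2\|Tw\|^2,$$
and $\|T\|^2\le\chi$.

The first displayed inequality follows from the definition of the ellipsoids. For the second, $\langle X_\mu-X_{\mu_0},Z_\mu-Z_{\mu_0}\rangle=0$ yields $\operatorname{trace}(X_{\mu_0}^{-1}X_\mu)+\operatorname{trace}(Z_{\mu_0}^{-1}Z_\mu)\le2n$. ∎

For a point $v$ with $X=PP^T$, define the centering error and the local infeasibility by
$$E:=P^TZP/\mu-I,\qquad e:=T\rho(v)/\mu.$$

**Lemma 2.4** *Let $\mu\le\mu_0$. If either $\operatorname{dist}(v,\mu)$ or $\|E\|+\|e\|$ is small, then $\operatorname{dist}(v,\mu)\asymp\|E\|+\|e\|$ and $\|T\|\le2M$.*

**Proof:** A displacement leads from $v$ to $v_\mu$ exactly when $w=-\rho(v)/\mu$ and $I+E+H=(I+D)^{-1}\succ0$. For this $w$, and with $I+D\succ0$, the condition reads
$$U=D^2(I+D)^{-1}-E,\qquad D=\Pi U-e.\tag{2.1}$$
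For that displacement,
$$\operatorname{dist}(v,\mu)=\|(I+D)^{-1}-I\|+\|(I+D)^{1/2}H(I+D)^{1/2}\|.$$
If the distance is small, then $\|D\|+\|H\|\lesssim\operatorname{dist}(v,\mu)$, and (2.1) bounds $E$ and $e$.

If $\|E\|+\|e\|$ is small, then (2.1) is a contractive fixed-point equation on the ball $\|D\|\le2(\|E\|+\|e\|)$. This gives the reverse bound. In both cases $D$ is small, and Lemmas 2.2 and 2.3 bound $T$. ∎

## 2.3 The Over-Determined System

Let $r:=\rho(v+d)/\mu=\rho(v)/\mu+w$. The linearized complementarity residual is
$$Zd_X+d_ZX+ZX-\tau\mu I=\mu P^{-T}RP^T,\qquad R:=U+ED+E+\theta I.$$
The symmetric and skew-symmetric parts of $R$ are
$$S=U+L_ED+E+\theta I,\qquad K=BD,\qquad\text{where } B:=\tfrac12[E,\cdot\,].\tag{2.2}$$
The operator $B$ is self-adjoint on square matrices and has norm at most $\|E\|$. It exchanges symmetric and skew-symmetric matrices.

Work in an eigenbasis of $P^TP$, with eigenvalues $x_i$. Let $\mathcal Q$, $N$ and $\Gamma$ multiply the $(i,j)$ entry of a matrix by
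$$\frac{x_j}{x_i},\qquad\Big(\frac{2x_ix_j}{x_i^2+x_j^2}\Big)^{1/2},\qquad\frac{x_j^2-x_i^2}{x_j^2+x_i^2},$$
respectively. Then $\|N\|,\|\Gamma\|\le1$ and $\|P^{-T}RP^T\|^2=\langle R,\mathcal QR\rangle$. Completing the square in each pair of entries shows that the Gauss-Newton step minimizes
$$\|r\|^2+\|N^{-1}(S+\Gamma K)\|^2+\|NK\|^2\tag{2.3}$$
over the free variables $(U,r)$.

**Lemma 2.5** *Replacing $P$ by $P(I+D)^{1/2}$, with $D$ small, changes $N$ by $O(\|D\|)$.*

**Proof:** The new $\mathcal Q$ is $\mathcal S^*\mathcal Q\mathcal S$, where $\mathcal SR=(I+D)^{-1/2}R(I+D)^{1/2}$ and $\mathcal S=I+O(\|D\|)$. On the rays $\arg z=\pm\pi/4$ we have $\|(z-\mathcal Q)^{-1}\|\le\sqrt2/|z|$. Therefore
$$(z-\mathcal S^*\mathcal Q\mathcal S)^{-1}=\mathcal S^{-1}\big(z(\mathcal S\mathcal S^*)^{-1}-\mathcal Q\big)^{-1}\mathcal S^{-*}=(z-\mathcal Q)^{-1}+O(\|D\|/|z|).$$
Now $N=\phi(\mathcal Q)$ for $\phi(z)=(2/(z+z^{-1}))^{1/2}$. This function is analytic in the right half-plane, and is $O(\min\{|z|^{1/2},|z|^{-1/2}\})$ on the sector between the rays. Cauchy's formula along the rays gives the result. ∎

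**Lemma 2.6** *Let $E$ be small and put $p:=\theta\,\Pi(I)$, so that $\|p\|\le\delta$. With $q:=NK$, the Gauss-Newton step satisfies $\|S\|\le2\|K\|$ and*
$$r=-T^*\psi,\qquad\psi=(I+O(\|E\|))\,BNq,\tag{2.4}$$
$$D=-p-\Pi E+Tw+O(\|E\|\|D\|),\qquad Tw=Tr-e.\tag{2.5}$$
*Moreover, there is a $D^\circ\in\mathbb S^n$ with*
$$\|r\|^2+\|q\|^2\le\|BD^\circ\|^2,\qquad D^\circ=-p-\Pi E-e+O(\|E\|\|D^\circ\|).\tag{2.6}$$

**Proof:** Put $\Sigma:=N^{-2}(S+\Gamma K)$ and $\psi:=(L_E+B\Gamma)\Sigma+BNq$. By Lemma 2.1, stationarity of (2.3) in $U$ and $r$ reads $\Sigma=-\Pi\psi$ and $r=-T^*\psi$. Thus $(I+(L_E+B\Gamma)\Pi)\psi=BNq$, which proves (2.4).

Since $S=N^2\Sigma-\Gamma K$ and $\|\Sigma\|\lesssim\|E\|\|K\|$, we get $\|S\|\le2\|K\|\le2\|E\|\|D\|$. Substituting $U=S-L_ED-E-\theta I$ in Lemma 2.1 gives (2.5).

For (2.6), compare with the displacement defined by $r=0$ and $S+\Gamma K=0$. It exists, and its $D$-coordinate solves the nonsingular system
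$$(I+\Pi(L_E+\Gamma B))D^\circ=-p-\Pi E-e.$$
At this displacement, (2.3) equals $\|NBD^\circ\|^2\le\|BD^\circ\|^2$. ∎

The last lemma of this section is the source of the inertia. It says that the next centering error almost commutes with the current step.

**Lemma 2.7** *Suppose $E$, $\theta$ and the coordinate $D$ of the Gauss-Newton step are small. Let $E'$ be the centering error of $v+d$ for $P(I+D)^{1/2}$ and $\tau\mu$. Then*
$$\tau E'=-\theta D-D^2+O(\|E\|\|D\|),\qquad\|[E',D]\|\lesssim\|D\|\|K\|.$$

**Proof:** With $\Lambda=(I+D)^{1/2}$ we have $\tau(I+E')=\Lambda(I+E+H)\Lambda$. By (2.2), $I+E+H=\tau I-D+S-L_ED$. Hence
$$\tau E'=-\theta D-D^2+\Lambda(S-L_ED)\Lambda.$$
Both claims follow from $\|S\|\le2\|K\|$ and $[L_ED,D]=KD+DK$. ∎

# 3 Convergence

In this section we assume
$$\delta\le cM^{-2/5},\qquad\operatorname{dist}(v_0,\mu_0)\le\delta^3,\tag{3.1}$$
where the absolute constant $c>0$ is chosen last. No hidden constant depends on $c$. Both $\delta$ and $\eta:=M^2\delta^5$ are then small.

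We take $P_0=X_0^{1/2}$ and $P_{k+1}=P_k(I+D_k)^{1/2}$. A subscript $k$ refers to the quantities of Section 2 at $(v_k,P_k,\mu_k)$, and $\Delta a_k:=a_k-a_{k-1}$. For $k\ge1$,
$$w_k=r_k-r_{k-1}/\tau,\qquad e_k=T_kr_{k-1}/\tau.$$

There are three parts to the argument. We show that one step is safe if $\|q_k\|\lesssim\delta^4$, we derive a difference equation for $q_k$, and we bound its solution.

## 3.1 One Step

Call $v_k$ *centered* if
$$X_k,Z_k\succ0,\qquad\|E_k\|\le7\delta^2,\qquad\|e_k\|\le\delta/2,\qquad\|T_k\|\le2M.$$

**Lemma 3.1** *If $v_k$ is centered, then*
$$\|r_k\|+\|q_k\|\lesssim\delta^3,\qquad\|D_k\|\lesssim\delta+M\delta^3.\tag{3.2}$$
*If also $\|q_k\|\lesssim\delta^4$, then $v_{k+1}$ is centered and*
$$\|r_k\|\lesssim M\delta^6,\quad\|T_kw_k\|\le\delta,\quad\|D_k\|\le2\delta,\quad\operatorname{dist}(v_{k+1},\mu_{k+1})\lesssim\delta^2+M^2\delta^6.\tag{3.3}$$

**Proof:** In (2.6) we have $\|D^\circ\|\lesssim\delta$. Together with (2.5), this gives (3.2).

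Under the additional hypothesis, (2.4) gives $\|r_k\|\lesssim M\delta^6$. Hence $\|T_kw_k\|\le\delta/2+O(\eta\delta)$, and (2.5) gives $\|D_k\|\le2\delta$.

Lemma 2.7 now yields $\tau\|E_{k+1}\|\le6\delta^2+O(\delta^3)$, and both new matrices are positive definite. By Lemma 2.2, $\|T_{k+1}\|\le3M$, so $\|e_{k+1}\|\lesssim M^2\delta^6=\eta\delta$. Lemma 2.4 bounds the distance and restores $\|T_{k+1}\|\le2M$. ∎

**Lemma 3.2** *The points $v_0,v_1$ are centered, $\|T_0w_0\|\lesssim\delta^2$, and $\|q_0\|+\|q_1\|+\|w_1\|\lesssim\delta^4$.*

**Proof:** By Lemma 2.4, $\|E_0\|+\|e_0\|\lesssim\delta^3$ and $v_0$ is centered. Then (2.6) gives $\|r_0\|+\|q_0\|\lesssim\delta^4$, so $v_1$ is centered. By (2.4), $\|r_0\|\lesssim M\delta^7$. Thus $T_0w_0$ and $e_1$ are $O(\delta^2)$.

Consequently $D_0=-p_0+O(\delta^2)$ and $D_1^\circ=-p_1+O(\delta^2)=D_0+O(\delta^2)$. Lemma 2.7 gives $\|B_1D_0\|\lesssim\delta^4$, so $\|B_1D_1^\circ\|\lesssim\delta^4$. By (2.6), $\|r_1\|+\|q_1\|\lesssim\delta^4$. ∎

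## 3.2 Inertia

For $k\ge1$ define
$$G_k:=N_kB_kT_k,\qquad g_k:=-N_kB_k\Delta p_k,\qquad\xi_k:=(q_k-g_k,\ w_k),$$
and set $\xi_0:=0$. If $v_k$ is centered and $\|D_{k-1}\|\le2\delta$, then $\|G_k\|\lesssim M\delta^2$ and $\|g_k\|\lesssim\delta^4$. Put
$$\omega:=\delta^5+M\delta^7.$$

**Lemma 3.3** *Let $k\ge2$, and suppose $\|\xi_j\|\lesssim\delta^4$ for $1\le j<k$. Then*
$$\xi_k=\begin{pmatrix}0&G_k\\-G_k^*&0\end{pmatrix}\Delta\xi_k+\varphi_k,\qquad\|\varphi_k\|\lesssim\omega+\eta\|\Delta\xi_{k-1}\|.\tag{3.4}$$

**Proof:** By Lemmas 3.1 and 3.2, the points $v_0,\dots,v_k$ are centered and (3.3) holds at all indices below $k$. Put
$$a:=\|\Delta\xi_{k-1}\|\lesssim\delta^4,\qquad\zeta:=\delta^3+M\delta a.$$
Then $\delta^2\zeta\lesssim\omega$ and $M\delta^4\zeta\le\omega+\eta a$.

*Variation of the coefficients.* By (2.5), $\Delta D_{k-1}=\Delta(Tw)_{k-1}+O(\delta^2)$. For $k\ge3$, Lemma 2.2 and $\|T_{k-2}w_{k-2}\|\le\delta$ turn this into $T_{k-1}\Delta w_{k-1}+O(\delta^2)$. For $k=2$, Lemma 3.2 turns it into $T_1w_1+O(\delta^2)$. In both cases
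$$\|\Delta D_{k-1}\|\lesssim\delta^2+Ma=\zeta/\delta.$$
Subtracting the expansions of Lemmas 2.7 and 2.2 at steps $k-1$ and $k-2$ gives
$$\|\Delta E_k\|+\|\Delta p_k-\Delta p_{k-1}\|\lesssim\zeta.$$
Also $\|\Delta N_k\|\lesssim\delta$ by Lemma 2.5, and $\|\Delta T_k\|\lesssim M\delta$. Hence
$$\|\Delta G_k\|\lesssim M\zeta,\qquad\|\Delta g_k\|\lesssim\delta^2\zeta.\tag{3.5}$$

*First row.* Since $\|K_{k-2}\|\lesssim\delta^3$, Lemma 2.7 gives
$$\|K_{k-1}\|\le\|B_{k-1}\Delta D_{k-1}\|+\|B_{k-1}D_{k-2}\|\lesssim\delta\zeta.$$
A second application gives $\|B_kD_{k-1}\|\lesssim\delta^2\zeta\lesssim\omega$. Thus $q_k=N_kB_k\Delta D_k+O(\omega)$.

By (2.5) and (3.2),
$$\Delta D_k=-\Delta p_k+T_k\Delta w_k+(\Delta T_k)w_{k-1}-\Delta(\Pi E)_k+O(\omega/\delta^2).$$
The third term is $O(M\delta^5)$ and the fourth is $O(\zeta)$, so both are $O(\omega/\delta^2)$. Therefore
$$q_k-g_k=G_k\Delta w_k+O(\omega).\tag{3.6}$$

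*Second row.* By (2.4) and (3.2), $r_j=-G_j^*q_j+O(M\delta^7)$ for $j=k-1,k$. Since also $\theta\|r_{k-1}\|\lesssim M\delta^7$,
$$w_k=-G_k^*\Delta(q-g)_k-G_k^*\Delta g_k-(\Delta G_k)^*q_{k-1}+O(\omega).$$
By (3.5), the second and third terms are $O(M\delta^4\zeta)=O(\omega+\eta a)$. ∎

## 3.3 Convergence of the Algorithm

**Theorem 3.4** *There is an absolute constant $c>0$ with the following property. Suppose Assumptions 1.1 hold, $M$ satisfies (1.1), and*
$$\delta=\sqrt n(1-\tau)\le cM^{-2/5},\qquad\operatorname{dist}(v_0,\mu_0)\le\delta^3.$$
*Then all iterates of Algorithm 1.2 have $X_k,Z_k\succ0$, and*
$$\operatorname{dist}(v_k,\mu_k)\lesssim\delta^2+M^2\delta^6,\qquad\operatorname{dist}(v_k,\mu_k)\le\delta.\tag{3.7}$$
*For $k\ge1$ they satisfy $\|\rho(v_k)\|\le\mu_k$ and $\langle X_k,Z_k\rangle\le2n\mu_k$. For $0<\epsilon\le1$ the algorithm stops after at most*
$$1+\frac{\sqrt n}{\delta}\,\log\max\Big\{1,\ \frac{4\sigma_{\max}^2\mu_0}{\epsilon^2}\Big\}$$
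*iterations. For the largest admissible $\delta$, the factor before the logarithm is $O(\sqrt n\,M^{2/5})$.*

**Proof:** Define the energy
$$\mathcal E_k:=\|\xi_k\|^2+\tfrac14\|\Delta\xi_k\|^2.$$
By Lemma 3.2, $\mathcal E_1\le C_0\delta^8$ for an absolute $C_0\ge1$. We prove this bound for all $k$ by induction. Hidden constants may depend on $C_0$.

Assume the bound at all indices below some $k\ge2$, so that Lemma 3.3 applies. The operator in (3.4) is skew-adjoint, so
$$\|\xi_k\|^2-\|\xi_{k-1}\|^2+\|\Delta\xi_k\|^2=2\langle\xi_k,\Delta\xi_k\rangle=2\langle\varphi_k,\Delta\xi_k\rangle\le2\|\varphi_k\|^2+\tfrac12\|\Delta\xi_k\|^2.$$
For small $\eta$ we have $2\|\varphi_k\|^2\le\frac14\|\Delta\xi_{k-1}\|^2+O(\omega^2)$. Hence
$$\mathcal E_k+\tfrac14\|\Delta\xi_k\|^2\le\mathcal E_{k-1}+O(\omega^2).$$

Either $\mathcal E_k\le\mathcal E_{k-1}$, or $\|\Delta\xi_k\|\lesssim\omega$. In the second case, (3.4) and $M\delta^3=\sqrt{\eta\delta}$ give
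$$\sqrt{\mathcal E_k}\lesssim(1+M\delta^2)\,\omega+\eta\delta^4\lesssim(\delta+\eta)\,\delta^4.$$
For small $c$, both cases yield $\mathcal E_k\le C_0\delta^8$, completing the induction.

Thus $\|q_k\|\lesssim\delta^4$ for all $k$. Lemma 3.1 shows that every iterate is centered and that (3.7) holds. In particular $\langle X_k,Z_k\rangle=\mu_k\operatorname{trace}(I+E_k)\le2n\mu_k$.

For $k\ge1$, (3.2) gives $\|\rho(v_k)\|\lesssim\delta^3\mu_k$. Moreover
$$\|Z_kX_k-\mu_kI\|=\mu_k\|P_k^{-T}E_kP_k^T\|\lesssim\delta^2\big(\mu_k\|X_{\mu_k}\|_2\|Z_{\mu_k}\|_2\big)^{1/2}.$$
So $\|F_{\tau\mu_k}(v_k)\|\le\mu_k+\sigma_{\max}\sqrt{\mu_k}$. The stopping test is met once $\mu_k\le\epsilon^2/(4\sigma_{\max}^2)$, and $\mu_k\le e^{-k\theta}\mu_0$ gives the count. ∎

We can now compare with [1] under its own hypotheses.

**Corollary 3.5** *Let the pair be regular, let $\chi$ exceed a suitable absolute constant, and let $v_0$ satisfy the first inequality of (1.2). Then Theorem 3.4 applies with*
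$$1-\tau=\frac c{\sqrt n}\Big(\frac{\sigma_{\min}^2}{\mu_0}\Big)^{1/5}.$$
*Moreover, $\|v_k-v_{\mu_k}\|\le2\|F_{\mu_k}(v_k)\|/\sigma_{\min}$ for all large $k$.*

**Proof:** By Lemma 2.3 we may take $M=\sqrt\chi$. Since $\|X_{\mu_0}^{-1}\|_2$ and $\|Z_{\mu_0}^{-1}\|_2$ are at most $\sigma_{\max}/\mu_0$,
$$\operatorname{dist}(v_0,\mu_0)\le1/(8\chi)\le c^3\chi^{-3/5}=\delta^3.$$
The iterates are bounded and their limit points are optimal, so $v_k-v_{\mu_k}\to0$. The last claim follows from $\|F_\mu(v)\|\ge\sigma_{\min}\|v-v_\mu\|-\frac12\|v-v_\mu\|^2$. ∎

# 4 Badly Scaled Problems

Dividing $b$, $C$ and $v_0$ by $M$, and $\mu_0$ by $M^2$, produces a program that satisfies (1.1) with $M=1$. The algorithm is not invariant under this scaling. We now show that, on the data as given, its dependence on $M$ is real.

Let $\Omega_{ij}\in\mathbb S^3$ have ones in positions $(i,j)$ and $(j,i)$, and zeros elsewhere. Take the constraint matrices
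$$\operatorname{Diag}(-1,2,5),\qquad\operatorname{Diag}(1,-2,1)+\Omega_{12},\qquad\Omega_{13},\qquad\Omega_{23}.$$
For $s\ge1$ let
$$b=s\mathcal A(I),\qquad C=sI,\qquad\mu_0=s^2,\qquad v_0=v_{\mu_0}=(sI,0,sI).\tag{4.1}$$
The nullspace of $\mathcal A$ has the orthogonal basis
$$V_1=\operatorname{Diag}(2,1,0),\qquad V_2=\operatorname{Diag}(1,-2,1)-3\Omega_{12}.$$
The primal problem is to minimize $a_1$ subject to $X/s=I+a_1V_1+a_2V_2\succeq0$. We record three facts.

*The pair is regular.* The leading $2\times2$ minor of $X/s$ is $2a_1^2+3a_1+1-a_2(1+3a_1)-11a_2^2$. The minimum is attained only at the larger root $a_1\approx-0.506$ of $97a_1^2+138a_1+45$, with $a_2=-(1+3a_1)/22$. There $X$ has rank two. Complementarity and $\langle Z,V_1\rangle=3s$ determine a unique $Z$, of rank one. The parameter $s$ only multiplies the complementarity rows of the Jacobian. Hence $\sigma_{\min}\asymp1$ and $\chi\asymp s^2$. By Lemma 2.3 we may take $M\asymp s$.

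*The path turns: $(X_\mu)_{12}\ne0$ for $\mu<\mu_0$.* Otherwise $a_2=0$, and $\langle Z_\mu,V_2\rangle=0$ reads $(1+2a_1)^{-1}-2(1+a_1)^{-1}+1=0$. This forces $a_1=0$, and then $\mu=\mu_0$.

*The iterates are block diagonal,* with blocks of order two and one. Indeed, conjugation by $\operatorname{Diag}(1,1,-1)$, with the matching sign changes in $\mathbb R^4$, is an orthogonal symmetry of $F_\mu$ that fixes $v_0$. The pseudo-inverse respects such symmetries.

Write $f_k:=\mathcal A(X_k)-b$ and $\pi:=\Pi_0(I)=\operatorname{Diag}(6/5,3/5,0)$. Since $E_0=0$ and $\rho(v_0)=0$, we have $r_0=0$ and $D_0=-\theta\pi$. Also $N_0=I$, and $T_0=s\bar T$ for a fixed surjective $\bar T$. The $\mathbb R^4$-component of $\bar T^*\Omega_{12}$ is nonzero, because $\mathcal A(\Omega_{12})\neq0$.

## 4.1 Distance from the Central Path

**Theorem 4.1** *There is a $c_1>0$ such that, for program (4.1) with any $s\ge1$ and any small $\theta$, some iterate satisfies*
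$$\|f_j\|\ge c_1s\min\{s^2\theta^6,1\}.$$
*All iterates before the first such $j$ are positive definite. Consequently, with $M\asymp s$,*
$$\sup_k\operatorname{dist}(v_k,\mu_k)\gtrsim\min\{M^2\delta^6,1\}.$$

**Proof:** We choose small constants $\kappa,\ell,c_1$ in this order, and then take $\theta$ small. Put $\lambda:=c_1\min\{s^2\theta^6,1\}$ and $k_*:=\lceil\ell/\theta\rceil$. Suppose $\|f_k\|<\lambda s$ for all $k\le k_*$. We show by induction that
$$\|D_k+\theta\pi\|\le\kappa\theta\qquad(k<k_*).\tag{4.2}$$

For a block diagonal symmetric $V$, put $\gamma(V):=V_{11}-V_{22}$ and $\alpha(V):=V_{12}/\gamma(V)$. Then
$$[V,W]_{12}=\gamma(V)\gamma(W)\big(\alpha(W)-\alpha(V)\big).\tag{4.3}$$

Assume (4.2) at indices below $k\ge1$, and let $1\le j\le k$. By Lemmas 2.2, 2.5 and 2.7, the operators $\Pi_j$, $N_j$, $T_j/s$ are within $O(\ell)$ of their initial values, and
$$E_j=\theta^2(\pi-\pi^2+O(\kappa)).$$
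Here $\gamma(\pi)=3/5$ and $\gamma(\pi-\pi^2)=-12/25$, so $|\gamma(E_j)|\asymp\theta^2$.

The block diagonal skew-symmetric matrices form a line. The operator $B_j$ maps it onto the line spanned by
$$\nu_j:=\Omega_{12}-2\alpha(E_j)\operatorname{Diag}(1,-1,0)=\Omega_{12}+O(\kappa).$$
Thus (2.4) reads
$$r_j=-t_jT_j^*(\nu_j+O(\theta^2)),\qquad|t_j|\asymp\theta^2\|K_j\|.$$
The $\mathbb R^4$-component of $r_j$ is $f_{j+1}/\mu_j$, and its norm is $\gtrsim s|t_j|$. Hence
$$|t_j|\lesssim\lambda/s^2,\qquad\|K_j\|\lesssim c_1\theta^4,\qquad|\langle\nu_j,D_j\rangle|\asymp\|K_j\|/\theta^2\lesssim c_1\theta^2.$$

By (4.3) and Lemma 2.7, consecutive terms of the sequence
$$0=\alpha(D_0),\ \alpha(E_1),\ \alpha(D_1),\ \dots,\ \alpha(D_{k-1}),\ \alpha(E_k)$$
differ by $O(c_1\theta)$. All terms are therefore $O(c_1)$, and $\Delta\nu_k=O(\theta)$ for $k\ge2$. Setting $t_0=0$, we obtain from (2.5)
$$D_k+\theta\pi=-(\Delta t_k)\,T_kT_k^*\nu_k+O((\ell+c_1+\theta)\theta).$$

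Take the inner product with $\nu_k$. We have $\langle\nu_k,T_kT_k^*\nu_k\rangle\asymp s^2$ and $\langle\nu_k,\pi\rangle=O(c_1)$. So the first term on the right is also $O((\ell+c_1+\theta)\theta)$, which proves (4.2). This step used the bound on $f_i$ only for $i\le k+1$, so it also proves the claim on positive definiteness.

It follows that the off-diagonal entries of every $D_k$, $k<k_*$, are $O(c_1\theta)$. Multiplying the factors $(I+D_k)^{1/2}$ gives $(X_{k_*})_{12}=O(c_1s)$. By Lemma 2.4, $\operatorname{dist}(v_{k_*},\mu_{k_*})\lesssim\theta^2+\lambda$. Hence
$$(X_{\mu_{k_*}})_{12}/s=O(c_1+\theta^2).$$
The left side does not depend on $s$. As $\theta\to0$ we have $\mu_{k_*}/\mu_0\to e^{-\ell}$, so it tends to a nonzero number depending only on $\ell$. This is a contradiction for small $c_1$ and $\theta$.

The last claim follows from $\|f_j\|\lesssim s\operatorname{dist}(v_j,\mu_j)$. ∎

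Thus the term $M^2\delta^6$ in (3.7) is attained. For small $\delta$, the bound $\operatorname{dist}(v_k,\mu_k)\le\delta$ fails once $M^2\delta^5$ exceeds a constant. The conclusions of Theorem 3.4 and Corollary 3.5 are therefore false for any exponents below $2/5$ and $1/5$.

## 4.2 Failure of the Algorithm

The infeasibility created by one block can be passed to another. Append to (4.1) scalar variables $x_i\ge0$, with dual slacks $z_i$, and one constraint
$$\textstyle\sum_ix_i+\langle h,\mathcal A(X)-b\rangle=b'.\tag{4.4}$$
We regard the $x_i$ as new diagonal entries and constrain the new off-diagonal entries to be zero. By symmetry the iterates remain block diagonal.

A row operation turns this program into a direct sum. In both cases below it is regular, and Lemma 2.3 allows $M\lesssim s(1+\|h\|)$.

Let $y'$ be the multiplier of (4.4), and use $y+y'h$ as the multiplier of the old constraints. The old residuals then involve only the old variables. The new scalar equations form a square system in $(x,y',z)$. As long as that system is nonsingular and the old Jacobian has full rank, the least-squares step solves its linearization exactly.

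Hence the old block evolves as before. The new block takes Newton steps for a linear program whose right-hand side, at the step producing $v_k$, is $b'-\langle h,f_k\rangle$.

**Theorem 4.2** *For every small $\theta=1-\tau$ there are regular pairs, with $v_0$ on the central path, such that:*

1. *$n=4$, $M\lesssim\theta^{-3}$, and the Jacobian is rank deficient at some iterate;*
2. *$n=5$, $M\lesssim\theta^{-4}$, and the iterates converge to a zero of $F_0$ at which $X$ is not optimal and $Z$ is indefinite.*

**Proof:** 1. Take $s=\theta^{-3}$, and let $j$ be the first index with $\|f_j\|\ge c_1s$. Append one variable with cost $s$, starting at $x=z=s$. Put $b'=s$ and $h=sf_j/\|f_j\|^2$, so that $\|h\|\lesssim1$.

At iterate $k\le j$ the new variable equals $s-\langle h,f_k\rangle$. This is positive for $k<j$ and zero for $k=j$. There, the displacement $d_z=-1$, $d_{y'}=1$, $d_y=-h$ lies in the kernel of the Jacobian.

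2. Take $s=c_2\theta^{-2}$ for a small constant $c_2$, and put $\iota:=c_2^2+\theta$. Theorem 3.4 and the estimates of Section 3 apply to the old block, with $\omega\lesssim\theta^5$ and $\zeta\lesssim\theta^3$.

*The infeasibility of the old block.* By (3.3), $\|w_k\|\lesssim s\theta^6$. Thus (3.6) gives $q_k=g_k+O(\iota\theta^4)$ for $k\ge2$. Since $B_1D_0=0$, (2.5) gives
$$q_1=g_1-N_1B_1\Pi_1E_1+O(\iota\theta^4).$$
For $k=1,2$, Lemmas 2.2 and 2.7 give
$$\Delta p_k=\theta^2(\pi+\pi^2-2\Pi_0\pi^2)+O(\theta^3),\qquad E_k=\theta^2(\pi-\pi^2)+O(\theta^3).$$

Put $\bar B:=\frac12[\pi-\pi^2,\cdot\,]$. Up to $O(\iota\theta^4)$, we obtain $q_1=3\theta^4\bar B\Pi_0\pi^2$ and $q_2=2\theta^4\bar B\Pi_0\pi^2$. Since $\langle\pi^2,V_2\rangle\ne0$, the matrix $\bar B^2\Pi_0\pi^2$ is a nonzero multiple of $\Omega_{12}$. By (2.4), there is therefore a fixed $\bar f\ne0$ with
$$f_0=f_1=0,\qquad f_2=s^3\theta^6(3\bar f+O(\iota)),\qquad f_3=s^3\theta^6(2\bar f+O(\iota)).$$
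By (2.4) and (3.5), $\|\Delta f_k\|\lesssim\iota s^3\theta^6$ for $k\ge4$. By (3.3), $\|f_k\|\lesssim\tau^ks^3\theta^6$.

*The new block.* Append two variables with costs $2s$ and $s$. Put $b'=3s/2$, and choose $h$ parallel to $\bar f$ with $2s^2\theta^6\langle h,\bar f\rangle=5$. Once $c_2$ is fixed, $M\lesssim\theta^{-4}$.

Measure $x$, $z$ and $\mu$ in units of $s/2$, $s$ and $s^2/2$. The new block starts at $x=(1,2)$, $z=(2,1)$ and takes Newton steps for
$$x_1+x_2=\beta_k,\qquad z_1-z_2=1,\qquad x_1z_1=x_2z_2=2\tau^k.\tag{4.5}$$
The right-hand sides satisfy
$$\beta_1=3,\quad\beta_2=-12+O(\iota),\quad\beta_3=-7+O(\iota),\quad\Delta\beta_k=O(\iota)\ \ (k\ge4),\quad|\beta_k-3|\lesssim\tau^k.$$

For every right-hand side $\beta$ and every target $\mu>0$, system (4.5) has exactly one solution with $-1<z_2<0$. This holds because $\mu/(1+z_2)+\mu/z_2$ decreases from $+\infty$ to $-\infty$ on that interval. Call this solution the false branch. As $(\beta,\mu)\to(3,0)$, it tends to
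$$x=(3,0),\qquad z=(0,-1).\tag{4.6}$$

Up to sign, the Jacobian determinant of (4.5) is $x_1z_2+x_2z_1$. It is nonzero on the false branch and at (4.6). The parameters lie in a compact set $\{0\le\mu\le2,\ |\beta-3|\lesssim\mu\}$. On this set the false branch is uniformly continuous, and a Newton step halves the distance to it within a fixed radius.

*Capture by the false branch.* In the limit $\iota\to0$, iterate 1 equals the starting point. Iterates 2 and 3 are
$$(x;z)=(-2,-10;\ 8,7),\qquad(x;z)=\tfrac1{47}(-41,-288;\ 165,118),$$
and iterate 4 has $z_2\approx-0.600$. From iterate 4 on, the linear consequence $x_1-7z_2=4$ of (4.5) holds. The iteration is then Newton's method for $7z_2^2+11z_2+2=0$. Since $-0.601>-11/14$, it converges to the larger root, which lies on the false branch. No singular system is met.

For small $\iota$, continuity therefore brings the iterates well inside the fixed radius after a fixed number of steps. They remain inside, since the parameters change by $O(\iota)$ per step, and they converge to (4.6). The old block converges to its optimal solution. But the optimal solution of the new block is $x=(0,3)$, and (4.6) has $z_2<0$. ∎

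In the second example the stopping test is met for every $\epsilon>0$. For small $\epsilon$, the algorithm thus terminates with a wrong answer.

# 5 Future Directions

For a fixed $\tau$, the exponent $2/5$ is exact for following the central path to within distance $\delta$. We have not determined the exponent for convergence alone. Theorem 3.4 guarantees convergence for $\delta\le cM^{-2/5}$, while our example with a wrong limit has $\delta$ of order $M^{-1/4}$. The full-rank condition on which [1] relies can already be lost at order $M^{-1/3}$. Closing this gap seems to require an analysis of the oscillator (3.4) beyond its linear regime.

For regular pairs, $\operatorname{rad}(\mu)$ tends to zero with $\mu$. It would also be of interest to extend the energy estimate to a reduction factor that adapts to the current radius.
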